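# A Rate–Distortion Theorem for Approximate Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate spectral clustering groups the data into a small number of cells and then clusters the cells. We determine how much must be lost in the grouping step, for every data set and every nonnegative affinity. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian and $\mathcal E$ its quadratic form. We prove that for every $k\ge2$ there is a single partition into at most $2k$ cells such that every function $f$ on the data lies within squared distance $O(\log k/\lambda_{k+1})\,\mathcal E(f)$ of its cell averages. Even the span of the first $k$ eigenvectors achieves only $1/\lambda_{k+1}$, and we show that partitions cannot avoid the logarithm. It follows that every clustering that cuts a fraction $\varphi$ of the affinity is reproduced by the cells with mis-clustering rate $O(\varphi\log k/\lambda_{k+1})$. No assumption is made on the distribution, dimension, bandwidth, degrees or eigengap. We also give an algorithm that attains these bounds up to logarithmic factors in time nearly linear in the number of edges, whatever the value of $k$. It yields a graph on the cells that determines the eigenvalues well below $\lambda_{k+1}$ to relative error $\varepsilon$.

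## 1 Introduction

Spectral clustering finds clusters of general shape by computing eigenvectors of a graph Laplacian [29]. On large data sets it is common to shrink the problem first. The points are grouped into cells, the cells are clustered, and each point inherits the label of its cell.

Yan, Huang and Jordan [33] asked for a rate–distortion theory of this procedure, meaning a quantitative link between the number of cells and the damage done to the clustering. Their algorithms, KASP and RASP, form the cells by $k$-means and by random projection trees. For KASP they obtain a mis-clustering rate of order $k^{-2/d}$ from Zador's quantization theorem. Their analysis assumes a density on $\mathbb R^d$, models quantization errors as independent noise, and requires all degrees to be of order $n$. Its constant depends on the bandwidth and the eigengap. This leaves open what the best grouping can achieve on a given data set.

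In this paper we answer that question for all weighted graphs. Define the *distortion* of a partition to be the largest ratio between the within-cell variance of a function and its Laplacian energy, and let $\delta(k)$ be the least distortion attainable with $k$ cells. Our main result, Theorem 8, is that for every graph and every $k\ge2$,

$$\delta(k)\ \ge\ \frac1{\lambda_{k+1}},\qquad \delta(2k)\ \le\ \frac{C\log k}{\lambda_{k+1}}, \tag{1}$$

where $C$ is an absolute constant. The first inequality is elementary and holds for every $k$-dimensional space of functions. The second says that piecewise constant functions come within a logarithm of the best linear space. The factor $2$ can be replaced by any constant greater than one, but not by one. The logarithm is needed even if $k^{100}$ cells are allowed.

Distortion controls the clustering in two ways. Every clustering that cuts little affinity is close to a union of cells. Moreover, a suitable graph on the cells reproduces the small eigenvalues to relative accuracy, together with their eigenvectors. When the eigenvalues grow like $k^{2/d}$, as in Weyl's law, the resulting bound has the rate of [33] up to the logarithm. In general the spectrum takes over the role of the dimension.

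We give two preprocessors. The first, RKASP, solves a sequence of reweighted $k$-means problems and attains (1). The second, WASP, uses conditioned random walks and computes no eigenvectors. It loses logarithmic factors and runs in nearly linear time for every $k$.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 describes the algorithms. Section 5 bounds the clustering error in terms of distortion, and Section 6 bounds the distortion. Section 7 concludes, and two proofs are deferred to the Appendix.

## 2 Spectral clustering and distortion

Let $V=\{1,\dots,n\}$ index the data, and let $A=(a_{ij})$ be a symmetric nonnegative affinity matrix whose graph is connected. Loops are allowed. Put $d_i=\sum_ja_{ij}$, $D=\mathrm{diag}(d_i)$ and $\pi_i=d_i/\sum_jd_j$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_i\pi_if(i)g(i)$ and its norm $\|f\|$. Euclidean norms are written $|\cdot|$.

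The operator $L=I-D^{-1}A$ is self-adjoint for this inner product and is similar to the normalized Laplacian. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$, with orthonormal eigenfunctions $f_1=1,f_2,\dots,f_n$. The *energy* of a scalar or vector-valued function is

$$\mathcal E(f)=\frac{\sum_{i,j}a_{ij}|f(i)-f(j)|^2}{2\sum_{i,j}a_{ij}},$$

which equals $\langle f,Lf\rangle$ in the scalar case.

Spectral bipartitioning returns $\{f_2>0\}$ and its complement. The *cut fraction* of a clustering $S_1,\dots,S_m$ is $\varphi=\sum_l\mathcal E(1_{S_l})$, the fraction of the total affinity that joins different clusters. The *mis-clustering rate* $\rho$ between two clusterings is the $\pi$-measure of the points on which they disagree, after matching labels. Points are thus weighted by degree, as they are in the normalized cut.

Given a partition into cells $V_1,\dots,V_N$, let $\Pi$ be the orthogonal projection that replaces a function by its $\pi$-average on each cell. The *distortion* of the partition is the least $\delta$ such that

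$$\|f-\Pi f\|^2\le\delta\,\mathcal E(f)\quad\text{for all }f,\qquad\text{that is,}\qquad I-\Pi\preceq\delta L. \tag{2}$$

We write $\delta(N)$ for the least distortion of a partition with at most $N$ cells.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count arithmetic operations, $\mathrm{nnz}(A)$ is the number of nonzero entries of $A$, and $\pi_{\min}=\min_i\pi_i$. The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\pi_{\min}$ and the walk length $T$ used below. "With high probability" means with probability at least $1-n^{-c}$, where $c$ can be made any constant.

## 3 Related Work

The survey [31] reviews data reduction for spectral clustering and notes that the end-to-end bounds for representative points are loose. Loukas [19] gives spectral and cut guarantees for coarsening in terms of an approximation constant of the coarsening at hand. The coresets of [12] preserve a trace form of the normalized cut, which differs from it by an additive constant. Our concern is how many cells are needed to make a coarsening accurate.

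The closest results come from spectral graph theory. Kwok et al. [14] show that any *one* function $f$ is within squared distance $O(\mathcal E(f)/\lambda_k)$ of a function with $O(k)$ values. Their cells depend on $f$, and intersecting them over $k$ eigenfunctions gives $k^{O(k)}$ cells. Theorem 8 shows that one partition serves all functions. Oveis Gharan and Trevisan [24] partition any graph into at most $k$ parts of inner conductance $\Omega(\lambda_{k+1}/k^2)$, which leads through Cheeger's inequality to a loss polynomial in $k$ and $1/\lambda_{k+1}$. Their regularity lemma [25] uses exponentially many cells in the threshold rank. The structure theorems of [27, 20] assume that a $k$-way partition of small conductance exists. We know of no earlier bound for general graphs with $O(k)$ cells and a polylogarithmic loss. A logarithm of $k$ also governs the higher-order Cheeger inequalities [16, 18], and our lower bound uses the same example as theirs, the noisy cube.

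Inequality (2) is known in algebraic multigrid as the weak approximation property [8, 23]. Coarse graphs built from multi-step transitions appear in [15] and in the theory of Markov state models [28, 7], where their error is bounded by the projection error of the eigenfunctions. Section 5 follows that line of argument. What we add is that small partitions with small projection error always exist and can be found quickly. Random spanning forests [2] also produce partitions from random walks. At killing rate $q\le1$ they have $\sum_jq/(q+\lambda_j)\ge qn/3$ cells on average.

Our proofs borrow the radii and greedy selection of Mettu and Plaxton [22], local search for facility location [13], the barrier potential of Batson, Spielman and Srivastava [3], and the sketch of Spielman and Srivastava [30]. Bounding $\lambda_k$ by localized test functions on an embedding is a standard device [10, 16].

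## 4 Spectral clustering on cells

The procedure has three stages. A preprocessor builds a partition, spectral clustering is run on a reduced graph with one vertex per cell, and labels are copied back to the points.

The reduced graph records where a random walk goes in $T$ steps. For $T$ a power of two, let $H_T=(I-L/2)^T$. We use the following known result.

**Lemma 1** ([5]; see also [26])**.** *For $0<\zeta\le1/2$ one can compute with high probability, in time $\tilde O(\mathrm{nnz}(A))\,\zeta^{-O(1)}$, a stochastic matrix $W$ that is reversible with respect to $\pi$, has $\tilde O(n/\zeta^2)$ nonzero entries, and satisfies*

$$(1-\zeta)(I-H_T)\preceq I-W\preceq I-H_T. \tag{3}$$

The cited theorem gives a spectral sparsifier of the $T$-step walk. Scaling it down and adding loops gives the form (3). We also allow $W=H_T$, with $\zeta=0$.

The *reduced graph* has affinities $\langle1_{V_a},W1_{V_b}\rangle$ and degrees $\pi(V_a)$. Its Laplacian is $\Pi(I-W)\Pi$, acting on the functions that are constant on cells.

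### 4.1 Cells from reweighted $k$-means

The *within-cell covariance* of a map $F:V\to\mathbb R^{k-1}$ is

$$M=\sum_i\pi_i\,(F(i)-\Pi F(i))(F(i)-\Pi F(i))^{\mathsf T}.$$

Ordinary $k$-means minimizes the trace of $M$, whereas (2) calls for a bound on its largest eigenvalue. RKASP therefore stretches the directions in which $M$ is large.

> **Algorithm 1** RKASP$(A,k,\varepsilon)$
>
> **Output:** a partition into at most $(1+\varepsilon)k$ cells
>
> 1. Put $\Theta=20C_0\log k/\lambda_{k+1}$, with $C_0$ from Lemma 5, and $F(i)=\Theta^{-1/2}\big(f_j(i)/\sqrt{\lambda_j}\big)_{j=2}^k$. Start with $n$ singleton cells.
> 2. Put $R=(I-M)^{-1}$. Compute at most $50k$ centers for the points $RF(i)$ by Lemma 5.
> 3. If one of the three moves in the proof of Lemma 6 applies, make it and return to step 2.
> 4. Merge cells by Lemma 7 until at most $(1+\varepsilon)k$ remain.

Since RKASP starts from $k$ eigenfunctions, it offers no speedup. Its purpose is to attain the optimal distortion.

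### 4.2 Cells from conditioned random walks

WASP samples representatives and lets each point take a short random walk that is conditioned to end at one of them.

> **Algorithm 2** WASP$(A,k,\Lambda)$, where $0<\Lambda\le\lambda_{k+1}$
>
> **Output:** a partition into $O(k\log^2n)$ cells
>
> 1. Take $W$ from Lemma 1 with $\zeta=1/2$ and $2/\Lambda\le T<4/\Lambda$. Put $t=\lceil\log_2(1/\pi_{\min})\rceil$ and $Q=W^t$. The matrix $Q$ is never formed.
> 2. Compute a sketch $\tilde Y$ and weights $\nu_z$ by Lemma 11. Put $\ell_z=\sum_i\pi_iQ_{iz}|\tilde Y(i)-\tilde Y(z)|^2$.
> 3. Independently make each $z$ a representative with probability $p_z=\min\{1,\ C(k\nu_z+\ell_z/t)\log n\}$. Put $h(z)=1/p_z$ for representatives and $h(z)=0$ otherwise.
> 4. Independently for each $i$, draw $z(i)=z$ with probability $Q_{iz}h(z)/(Qh)(i)$.
> 5. If $\pi_i|\tilde Y(i)-\tilde Y(z(i))|^2>t/\log n$, isolate $i$ in its own cell. Group the other points according to $z(i)$.

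## 5 Perturbation analysis in terms of distortion

Throughout this section we fix a partition with $N$ cells and distortion at most $\delta$.

### 5.1 Mis-clustering rate of an arbitrary clustering

**Theorem 2.** *Take any clustering, with any number of clusters and cut fraction $\varphi$. Giving each cell its label of largest measure yields $\rho\le\delta\varphi$.*

*Proof.* Let $p_{al}=\pi(V_a\cap S_l)/\pi(V_a)$. Since $\max_lp_{al}\ge\sum_lp_{al}^2$,

$$\rho\le\sum_a\pi(V_a)\sum_lp_{al}(1-p_{al})=\sum_l\|1_{S_l}-\Pi1_{S_l}\|^2\le\delta\varphi.\qquad\square$$

### 5.2 Eigenvalues and eigenvectors of the reduced graph

The eigenvalues of $I-H_T$ are $b(\lambda_j)$, where $b(\lambda)=1-(1-\lambda/2)^T$. Let $\hat b_1\le\dots\le\hat b_N$ be the Laplacian eigenvalues of the reduced graph, with orthonormal eigenfunctions $g_1=1,g_2,\dots,g_N$.

**Theorem 3.**

*(a) For every $j\le N$, $\ (1-\zeta)\,b(\lambda_j)\le\hat b_j\le(1+2\delta/T)\,b(\lambda_j)$.*

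*(b) If $T\ge4\delta$ and $\lambda_j\le1/T$, then $j\le N$ and $|b^{-1}(\hat b_j)-\lambda_j|\le4\max\{\zeta,2\delta/T\}\,\lambda_j$.*

*(c) If $m\le N$ and $\lambda_m<\lambda_{m+1}\le2/T$, then*

$$\sum_{j\le m}\mathrm{dist}\big(g_j,\mathrm{span}(f_1,\dots,f_m)\big)^2\le6\Big(\zeta+\frac{2\delta}T\Big)\frac{\lambda_1+\dots+\lambda_m}{\lambda_{m+1}-\lambda_m}.$$

*Proof.* Write $H=H_T$, which is positive semidefinite.

(a) The lower bound follows from (3) and interlacing. For the upper bound, $1-y^T\ge T(1-y)y^T$ on $[0,1]$, so $LH\preceq(2/T)(I-H)$. By (2),

$$H^{1/2}\Pi H^{1/2}\succeq H-\delta LH\succeq I-(1+2\delta/T)(I-H).$$

The left side has the same eigenvalues as $\Pi H\Pi$, and $\Pi W\Pi\succeq\Pi H\Pi$ by (3). Comparing the $j$th largest eigenvalues gives the claim.

(b) Some nonzero $f\in\mathrm{span}(f_1,\dots,f_{N+1})$ has $\Pi f=0$, unless $N=n$. Hence

$$\lambda_{N+1}\ge1/\delta, \tag{4}$$

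and so $j\le N$. We have $b(\lambda_j)\le T\lambda_j/2\le1/2$, and thus $\hat b_j\le3/4$. Wherever $b\le3/4$ we have $b'\ge(T/2)(1-b)\ge T/8$. Now apply (a) and the mean value theorem.

(c) Put $c_l=\sum_{j\le m}\langle g_j,f_l\rangle^2\in[0,1]$. The quantity to be bounded is $s=\sum_{l>m}c_l=\sum_{l\le m}(1-c_l)$. By (3) and (a),

$$\sum_{l\le m}b(\lambda_l)+s\,\big(b(\lambda_{m+1})-b(\lambda_m)\big)\le\sum_{j\le m}\langle g_j,(I-H)g_j\rangle\le\frac{1+2\delta/T}{1-\zeta}\sum_{l\le m}b(\lambda_l).$$

The claim follows from $\zeta\le1/2$, $b(\lambda)\le T\lambda/2$, and $b'\ge T/(2e)$ on $[0,2/T]$. $\square$

**Corollary 4.** *Suppose the relative eigengap $\gamma=1-\lambda_2/\lambda_3$ is positive and $N\ge2$. Take $W=H_T$ with $1<T\lambda_3\le2$. For every $\theta>0$, the spectral bipartitions of the data and of the reduced graph satisfy*

$$\rho\le\pi(|f_2|<\theta)+\frac{12\,\delta\lambda_2}{\gamma\,\theta^2}.$$

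*Proof.* Choose the sign of $g_2$ so that $\alpha=\langle f_2,g_2\rangle\ge0$. Theorem 3(c) gives $\|f_2-\alpha g_2\|^2=1-\alpha^2\le12\delta\lambda_2/\gamma$. At a mis-clustered point $|f_2-\alpha g_2|\ge|f_2|$. Apply Markov's inequality. $\square$

## 6 Analysis of RKASP and WASP

From now on $2\le k<n$.

### 6.1 The quantization lemmas

The first lemma takes the place of Zador's theorem. It bounds the $k$-means cost of an arbitrary embedding of the graph, in any dimension.

**Lemma 5.** *For every map $G$ from $V$ to a Euclidean space, one can find a set $\mathcal C$ of at most $50k$ centers with*

$$\sum_i\pi_i\,\mathrm{dist}(G(i),\mathcal C)^2\le\frac{C_0\log k}{\lambda_{k+1}}\,\mathcal E(G),$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* We may assume that $G$ takes more than $50k$ values. Write $\Delta_{ij}=|G(i)-G(j)|$. For $\kappa>0$ define radii $r_i>0$ and a number $S$ by

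$$\sum_j\pi_j(r_i-\Delta_{ij})_+^2=\kappa,\qquad S=\sum_i\pi_ir_i^2.$$

The triangle inequality gives $|r_i-r_j|\le\Delta_{ij}$. Hence $r_j\ge r_i-\Delta_{ij}$ always, and $r_j\le3(r_i-\Delta_{ij})$ when $\Delta_{ij}\le r_i/2$. It follows that

$$\sum_{j:\,\Delta_{ij}<r_i}\pi_jr_j^2\ge\kappa,\qquad\sum_{j:\,\Delta_{ij}\le r_i/2}\pi_jr_j^2\le9\kappa. \tag{5}$$

As functions of $\kappa$, the sum $S$ is continuous and increasing, and $S/\kappa$ is nonincreasing. This ratio equals the number of values of $G$ for small $\kappa$, and it tends to $1$ as $\kappa\to\infty$. By bisection, fix $\kappa$ with $40k\le S/\kappa\le50k$.

*The centers.* Scan the points in order of increasing $r_i$. Select $i$ if the ball $\{j:\Delta_{ij}<r_i\}$ is disjoint from the balls already selected, and let $\mathcal C$ consist of the selected $G(i)$. By (5), $|\mathcal C|\le S/\kappa\le50k$. Every $G(i)$ is within $2r_i$ of $\mathcal C$, so the cost is at most $4S$. It remains to bound $S$.

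*A test map.* Let $\Gamma$ be the Gaussian feature map into a Hilbert space, with $\Gamma(y)\cdot\Gamma(y')=e^{-|y-y'|^2/2}$. It is $1$-Lipschitz and its values are unit vectors. Let $\omega(u)=\cos(\pi u/2)$ for $|u|\le1$ and $\omega(u)=0$ otherwise. The curve $u\mapsto(\omega(u-s))_{s\in\mathbb Z}$ lies on the unit sphere and has speed less than $2$. With $\beta^2=16\log(40k)$, define

$$\psi_i=\bigoplus_{s\in\mathbb Z}\omega(\log_2r_i-s)\,\Gamma\big(\beta2^{-s}G(i)\big),\qquad\Phi(i)=r_i\psi_i.$$

Each $\psi_i$ is a unit vector that involves only scales with $r_i/2<2^s<2r_i$. If $r_i\le r_j$, then changing first the features and then the coefficients gives

$$|\psi_i-\psi_j|\le\frac{2\beta\Delta_{ij}}{r_i}+2\log_2\frac{r_j}{r_i}\le\frac{(2\beta+3)\Delta_{ij}}{r_i}.$$

Thus $|\Phi(i)-\Phi(j)|\le r_i|\psi_i-\psi_j|+(r_j-r_i)\le(2\beta+4)\Delta_{ij}$, and

$$\mathcal E(\Phi)\le C\log k\cdot\mathcal E(G). \tag{6}$$

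*The test map has large energy.* If $\Delta_{ij}>r_i/2$, then $2^{-s}\Delta_{ij}>1/4$ at each scale involved in $\psi_i$. Hence $(\psi_i\cdot\psi_j)^2\le e^{-\beta^2/16}=1/(40k)$. Using (5) for the other pairs,

$$\sum_{i,j}\pi_i\pi_j\big(\Phi(i)\cdot\Phi(j)\big)^2\le\sum_i\pi_ir_i^2\Big(9\kappa+\frac S{40k}\Big)\le\frac{S^2}{4k}. \tag{7}$$

Expand $\Phi=\sum_lf_l\,\hat\Phi_l$ in eigenfunctions, so that $\sum_l|\hat\Phi_l|^2=S$. The numbers $|\hat\Phi_l|^2$ are the diagonal entries, in the basis $(f_l)$, of the operator with kernel $\Phi(i)\cdot\Phi(j)$. The left side of (7) is the squared Hilbert–Schmidt norm of this operator. By Cauchy–Schwarz, $\sum_{l\le k}|\hat\Phi_l|^2\le S/2$. Therefore

$$\mathcal E(\Phi)=\sum_l\lambda_l|\hat\Phi_l|^2\ge\lambda_{k+1}S/2.$$

Together with (6), this gives the required bound on $S$. $\square$

The centers in Lemma 5 depend on the embedding. The next lemma exchanges the quantifiers: if every linear image of $F$ can be quantized well, then one partition is good in all directions.

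**Lemma 6.** *Let $F:V\to\mathbb R^{k-1}$. Suppose that for every positive definite $R$ there is a set $\mathcal C$ of at most $50k$ centers with*

$$\sum_i\pi_i\,\mathrm{dist}(RF(i),\mathcal C)^2\le\tfrac1{20}\operatorname{tr}R^2.$$

*Then some partition into at most $Ck$ cells has within-cell covariance $M\prec I$. It can be found with $O(n)$ computations of such centers.*

*Proof.* For a partition with $N$ cells and $M\prec I$, put

$$R=(I-M)^{-1}\succeq I,\qquad\Psi=\operatorname{tr}R+N/20.$$

The partition into singletons has $M=0$ and $\Psi\le k+n/20$. We describe moves that preserve $M\prec I$ and lower $\Psi$ by at least $1/40$. After $O(n)$ moves none applies, and we show that then $N\le Ck$.

*The effect of a move.* Suppose the new covariance satisfies $M'\preceq M+P_+-P_-$ with $P_\pm\succeq0$. Put $p=\operatorname{tr}(R^2P_+)$ and $q=\operatorname{tr}(R^2P_-)$, and assume $p<1/2$. Since $R\preceq R^2$, the matrices $X_\pm=R^{1/2}P_\pm R^{1/2}$ have norms at most $p$ and $q$, respectively. Hence

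$$I-M'\succeq R^{-1/2}(I-X_++X_-)R^{-1/2}\succ0.$$

Operator convexity of the inverse gives

$$(I-X_++X_-)^{-1}\preceq\tfrac12(I-2X_+)^{-1}+\tfrac12(I+2X_-)^{-1}\preceq I+\frac{X_+}{1-2p}-\frac{X_-}{1+2q}.$$

Conjugating by $R^{1/2}$ and taking traces,

$$\operatorname{tr}(I-M')^{-1}\le\operatorname{tr}R+\frac p{1-2p}-\frac q{1+2q}. \tag{8}$$

*The moves.* Take the centers $\mathcal C$ for the current $R$, and put

$$p_i=\pi_i\,\mathrm{dist}(RF(i),\mathcal C)^2,\qquad q_i=\pi_i\,|R(F(i)-\Pi F(i))|^2.$$

Then $\sum_ip_i\le\operatorname{tr}R^2/20$ and $\sum_iq_i=\operatorname{tr}(R^2M)=\operatorname{tr}R^2-\operatorname{tr}R$.

The second-moment matrix of a cell about a point is smallest, in the semidefinite order, when that point is the centroid. So if a set $B$ is removed from its cells and made into a new cell, (8) applies with $q=\sum_{i\in B}q_i$ and $p=\sum_{i\in B}\pi_i|RF(i)-y|^2$, for any point $y$. The number of cells grows by at most one. We try the following moves in order.

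1. *Isolate.* If some $q_i\ge1/8$, make $\{i\}$ a cell. Here $p=0$, and $\Psi$ changes by at most $-\frac1{10}+\frac1{20}$.

2. *Open.* Otherwise, group the points by their nearest center in $\mathcal C$. Cut each group greedily into blocks with $\frac12\le\sum q_i<\frac58$ and one remainder with $\sum q_i<\frac12$. If some block has $\sum p_i\le\frac18$, make it a cell. Then $\Psi$ changes by at most $\frac16-\frac14+\frac1{20}=-\frac1{30}$.

3. *Merge.* Let $\bar F_a$ be the centroid of $V_a$, and put $e_a=\pi(V_a)\,\mathrm{dist}(R\bar F_a,\mathcal C)^2$. If two cells with $e_a,e_b\le1/168$ have the same nearest center, merge them. This adds
$$P_+=\frac{\pi(V_a)\pi(V_b)}{\pi(V_a)+\pi(V_b)}(\bar F_a-\bar F_b)(\bar F_a-\bar F_b)^{\mathsf T}$$
to $M$, with $p\le2e_a+2e_b\le1/42$. Then $\Psi$ changes by at most $\frac1{40}-\frac1{20}$.

*The final partition.* Suppose that no move applies. Every block then has $\sum q_i<5\sum p_i$, and there are at most $50k$ remainders. Hence

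$$\operatorname{tr}R^2-\operatorname{tr}R\le\tfrac14\operatorname{tr}R^2+25k.$$

Since $x\le x^2/4+1$, we also have $\operatorname{tr}R\le\frac14\operatorname{tr}R^2+k$. Therefore $\operatorname{tr}R^2\le52k$.

The triangle inequality now gives $\sum_ae_a\le2\sum_iq_i+2\sum_ip_i\le156k$. So at most $Ck$ cells have $e_a>1/168$. At most $50k$ cells have $e_a\le1/168$, because no merge applies. $\square$

The last lemma, proved in the Appendix, lowers the number of cells from $Ck$ to nearly $k$.

**Lemma 7.** *Let $0<\varepsilon\le1$. Suppose that a partition has $N>(1+\varepsilon)k$ cells and distortion at most $\Theta$, where $\Theta\ge1/\lambda_{k+1}$. By merging cells one can obtain, in polynomial time, a partition with at most $(1-\varepsilon/64)N$ cells and distortion at most $C\Theta/\varepsilon^2$.*

### 6.2 Performance analysis for RKASP

**Theorem 8** (rate–distortion theorem)**.** *For every $0<\varepsilon\le1$ there is a constant $C_\varepsilon$ such that, for every connected weighted graph and every $2\le k<n$,*

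$$\delta(k)\ge\frac1{\lambda_{k+1}},\qquad\delta\big(\lfloor(1+\varepsilon)k\rfloor\big)\le\frac{C_\varepsilon\log k}{\lambda_{k+1}}.$$

*Given the eigenpairs of $L$, RKASP attains the upper bound in polynomial time.*

*Proof.* The lower bound is (4).

Take $F$ and $\Theta$ as in Algorithm 1. Then $\mathcal E(RF)=\operatorname{tr}R^2/\Theta$ for every symmetric $R$, so Lemma 5 verifies the hypothesis of Lemma 6. We obtain $Ck$ cells with $M\prec I$. This implies $\|f-\Pi f\|^2\le\Theta\,\mathcal E(f)$ on $\mathrm{span}(f_1,\dots,f_k)$.

Write a general $f$ as $f'+f''$, with $f'$ in this span and $f''$ orthogonal to it. Then

$$\|f-\Pi f\|\le\sqrt{\Theta\,\mathcal E(f')}+\sqrt{\mathcal E(f'')/\lambda_{k+1}}\le\sqrt{(\Theta+1/\lambda_{k+1})\,\mathcal E(f)}.$$

Finally, $O(1/\varepsilon)$ applications of Lemma 7 leave at most $(1+\varepsilon)k$ cells. $\square$

Combining Theorem 8 with Theorem 2 and Corollary 4 gives the end-to-end statement.

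**Corollary 9.** *Every data set has a partition into at most $2k$ cells with the following properties.*

*(a) Every clustering with cut fraction $\varphi$ is reproduced by a labeling of the cells with*

$$\rho\le\frac{C\varphi\log k}{\lambda_{k+1}}.$$

*(b) In the setting of Corollary 4, spectral bipartitioning of the reduced graph has*

$$\rho\le\pi(|f_2|<\theta)+\frac{C\log k}{\gamma\,\theta^2}\cdot\frac{\lambda_2}{\lambda_{k+1}}.$$

**Remarks.** i) If $\lambda_{k+1}\ge ck^{2/d}\lambda_2$, the last term is $O(k^{-2/d}\log k/(\gamma\theta^2))$. Only ratios of eigenvalues enter, so the bound is unaffected when a small bandwidth makes all of these eigenvalues small. ii) The cells are chosen using the graph and need not be connected. We make no such claim for $k$-means on the raw coordinates.

### 6.3 Two examples

Both the logarithm and the extra cells in Theorem 8 are necessary.

**Proposition 10.**

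*(a) For all $B\ge1$ and $k\ge2$ there is a data set with Gaussian affinities such that the following holds. For every partition into at most $k^B$ cells, some bipartition with cut fraction $\varphi$ cannot be reproduced with $\rho<c_B\,\varphi\log k/\lambda_{k+1}$. In particular, $\delta(k^B)\ge c_B\log k/\lambda_{k+1}$. Here $c_B>0$ depends only on $B$.*

*(b) For every $k\ge2$ there is a graph with $\delta(k)\ge k/(2\lambda_{k+1})$.*

*Proof.* (a) Take the points $\{-1,1\}^d$ with $d=\lceil4B\log k\rceil$, and a bandwidth so small that $d\lambda_2\le1$. The random walk flips the coordinates independently. A Walsh function of degree $s$ therefore has eigenvalue $1-(1-\lambda_2)^s\ge s\lambda_2/2$. For some $\alpha>0$ depending only on $B$, at most $k$ Walsh functions have degree at most $\alpha d$. Hence $\lambda_{k+1}\ge\alpha d\lambda_2/2$.

If a cell has measure $p$ and centroid $y$, Jensen's inequality gives $pe^{|y|^2}\le\mathbb Ee^{y\cdot x}\le e^{|y|^2/2}$. Thus $|y|^2\le2\log(1/p)$. Averaging over the cells, the coordinate functions $x_l$ satisfy

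$$\sum_l\|\Pi x_l\|^2\le2B\log k\le d/2.$$

So some coordinate has $\|\Pi x_l\|^2\le1/2$. Every $\pm1$ labeling of the cells disagrees with this $x_l$ on measure at least $(1-2^{-1/2})/2>1/8$. The bipartition given by $x_l$ has $\varphi=\lambda_2/2\le\lambda_{k+1}/(\alpha d)$. This proves the first claim, and the second follows from Theorem 2.

(b) Join a hub to $k$ leaves by edges of weight one, and give each leaf a loop of weight $k-1$. All degrees equal $k$. The indicator of the hub shows that $\lambda_{k+1}\ge1$. Among at most $k$ cells, some cell contains a leaf and another vertex. The indicator $f$ of that leaf has $\|f-\Pi f\|^2\ge\|f\|^2/2$ and $\mathcal E(f)=\|f\|^2/k$. $\square$

### 6.4 Performance analysis for WASP

Let $W$, $t$ and $Q$ be as in Algorithm 2, and put $\mathcal E_W(f)=\langle f,(I-W)f\rangle$. By (3), $W$ has eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. Let $w_j$ be corresponding orthonormal eigenfunctions. The choice of $T$ gives $\mu_{k+1}\le1-(1-e^{-1})/2<0.7$. Hence

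$$\mathcal E_W\le\frac T2\,\mathcal E\le\frac2\Lambda\,\mathcal E,\qquad\mu_{k+1}^{2t}\le2^{-t}\le\pi_{\min}. \tag{9}$$

Define the embedding $Y(i)=\big(\mu_j^t\,w_j(i)/\sqrt{1-\mu_j}\big)_{j=2}^n$. For every $f$ there is a vector $u$ with

$$|u|^2=\mathcal E_W(f),\qquad Qf(i)-Qf(z)=u\cdot(Y(i)-Y(z))\quad\text{for all }i,z. \tag{10}$$

The following lemma is proved in the Appendix.

**Lemma 11.** *In time $\tilde O(n)$ one can compute, with high probability:*

*(a) a map $\tilde Y:V\to\mathbb R^{O(\log n)}$ whose squared pairwise distances are between one and two times those of $Y$;*

*(b) positive weights with $\sum_z\nu_z=O(\log n)$ and $\sum_zQ_{iz}^2/\nu_z\le8k$ for every $i$.*

**Theorem 12.** *WASP runs in time $\tilde O(\mathrm{nnz}(A))$. With high probability it returns $O(k\log^2n)$ cells with distortion $O(\log(1/\pi_{\min})/\Lambda)$.*

For Gaussian affinities $1\le d_i\le n$, so $\log(1/\pi_{\min})\le2\log n$ in every dimension and for every bandwidth.

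*Proof.* We use two concentration inequalities. The matrix Chernoff bound [32] concerns a sum of independent positive semidefinite matrices of order at most $n$. If each term has norm at most $a$ and the expected sum has norm at most $a'$, then the sum has norm $O(a'+a\log n)$ with high probability. This includes scalars. The lower tail bound [21] states that independent nonnegative variables satisfy

$$\mathbb P\Big(\sum_z(X_z-\mathbb EX_z)\le-\tfrac12\Big)\le\exp\Big(-\frac1{8\sum_z\mathbb EX_z^2}\Big).$$

*The representatives.* Put $M_z=\sum_i\pi_iQ_{iz}(Y(i)-Y(z))(Y(i)-Y(z))^{\mathsf T}$. By reversibility, $\sum_zM_z$ is diagonal, with entries

$$2\mu_j^{2t}\,\frac{1-\mu_j^t}{1-\mu_j}\le2t\mu_j^{2t}.$$

So $\sum_zM_z\preceq2tI$, and by (9) its trace is at most $2tk$. Lemma 11(a) gives $\operatorname{tr}M_z\le\ell_z\le2\operatorname{tr}M_z$. Hence $\sum_z\ell_z\le4tk$ and $\sum_zp_z=O(k\log^2n)$. With high probability the number of representatives is of this order.

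If $p_z<1$, then $h(z)\ell_z\le t/(C\log n)$. The terms with $p_z=1$ are deterministic. The Chernoff bound therefore gives

$$\sum_zh(z)M_z\preceq CtI,\qquad\sum_zh(z)\ell_z\le Ctk. \tag{11}$$

By Lemma 11(b), $\sum_{z:\,p_z<1}Q_{iz}^2/p_z\le8/(C\log n)$, where $C$ is the constant in step 3. Since $\mathbb E\,Qh(i)=1$, the lower tail bound gives $Qh(i)\ge1/2$ for all $i$ with high probability. Fix $h$ with all these properties.

*The assignment.* Each $z(i)$ equals $z$ with probability at most $2Q_{iz}h(z)$. By Markov's inequality and (11), the expected number of points isolated in step 5 is $O(k\log n)$. By independence, the same bound holds with high probability.

Let $X_i=\pi_i(Y(i)-Y(z(i)))(Y(i)-Y(z(i)))^{\mathsf T}$ if $i$ is not isolated, and $X_i=0$ otherwise. These matrices are independent and have norm at most $t/\log n$. Their expected sum is at most $2\sum_zh(z)M_z$. Hence $\sum_iX_i\preceq CtI$ with high probability.

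*The distortion.* Given $f$, put $g(i)=Qf(i)$ at isolated points and $g(i)=Qf(z(i))$ elsewhere. Then $g$ is constant on cells. By (10),

$$\|Qf-g\|^2=u^{\mathsf T}\Big(\sum_iX_i\Big)u\le Ct\,\mathcal E_W(f).$$

Also $\|f-Qf\|^2\le t\,\mathcal E_W(f)$, because $(1-\mu^t)^2\le t(1-\mu)$ on $[0,1]$. With (9) we conclude that

$$\|f-\Pi f\|^2\le\|f-g\|^2\le\frac{Ct}\Lambda\,\mathcal E(f).$$

*The running time.* Step 1 is Lemma 1. After it, applying $Q$ to a vector costs $\tilde O(n)$. Since $\ell_z=\pi_z\sum_iQ_{zi}|\tilde Y(i)-\tilde Y(z)|^2$, all the $\ell_z$ are obtained from $Q\tilde Y$ and $Q|\tilde Y|^2$.

For step 4, compute $W^sh$ for $s\le t$. Start a walk at each $i$. When $s$ steps remain, move it from $x$ to $y$ with probability $W_{xy}(W^{s-1}h)(y)/(W^sh)(x)$. These ratios telescope, so the endpoint has the required law. Tabulating the probabilities and running all $n$ walks costs $\tilde O(n)$. $\square$

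**Corollary 13.** *Let $0<\varepsilon\le1$ and $\Lambda\le\lambda_{k+1}$. In time $\tilde O(\mathrm{nnz}(A))\,\varepsilon^{-O(1)}$ one can compute, with high probability, a reduced graph on $O(k\log^2n)$ cells whose spectrum determines every $\lambda_j\le c\varepsilon\Lambda/\log(1/\pi_{\min})$ within a factor $1\pm\varepsilon$.*

*Proof.* Let $\delta$ be the distortion bound of Theorem 12. Build the reduced graph from a second application of Lemma 1, with $\zeta=\varepsilon/4$ and $8\delta/\varepsilon\le T<16\delta/\varepsilon$. Apply Theorem 3(b). $\square$

Diagonalizing this graph costs $\tilde O(k^3)$, and Theorem 3(c) controls its eigenfunctions. The size of the data is never multiplied by $k$ in the running time.

## 7 Conclusion

We have shown that the loss from grouping data into $k$ cells is governed by the $k$th Laplacian eigenvalue. The characterization holds for every weighted graph, up to a logarithm and a constant factor in the number of cells, and neither can be removed. It bounds the mis-clustering rate for all clusterings at once. Up to further logarithms it is attained in nearly linear time.

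Several questions remain. We do not know whether a nearly linear time algorithm can attain $O(k)$ cells with the factor $\log k$. We have not determined how $C_\varepsilon$ grows as $\varepsilon\to0$. Our constants are large, and the practical behavior of WASP is untested.

## 8 Appendix

### 8.1 Proof of Lemma 7

We use the upper barrier lemma of [3, Lemma 3.3 and the proof of Lemma 3.5], in the following form. Suppose that $X\prec uI$ and $\operatorname{tr}(uI-X)^{-1}\le\alpha$, and let $\tau>0$. Then there is an explicit matrix $U\succeq0$ with $\operatorname{tr}U\le\alpha+1/\tau$ such that $v^{\mathsf T}Uv\le1$ implies

$$X+vv^{\mathsf T}\prec(u+\tau)I,\qquad\operatorname{tr}\big((u+\tau)I-X-vv^{\mathsf T}\big)^{-1}\le\alpha.$$

The matrix $J=(I+\Theta L)^{-1}$ is stochastic and reversible, and all but $k$ of its eigenvalues are at most $1/2$. It induces a chain on the cells, $\hat J_{ab}=\langle1_{V_a},J1_{V_b}\rangle/\pi(V_a)$. By interlacing, $\operatorname{tr}\hat J\le k+(N-k)/2$. With $\eta=\varepsilon/8$ this gives

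$$\sum_a(1-\hat J_{aa})\ge\frac{N-k}2\ge2\eta N.$$

So at least $\eta N$ cells have $1-\hat J_{aa}\ge\eta$. Call these cells *mobile*.

For $g$ constant on cells, put

$$\hat{\mathcal E}(g)=\langle g,(I-J)g\rangle=\tfrac12\sum_{a,b}\pi(V_a)\hat J_{ab}(g_a-g_b)^2.$$

Since $I-J\preceq\Theta L$ and $I-J\preceq I$,

$$\hat{\mathcal E}(\Pi f)\le2\Theta\,\mathcal E(f)+2\|f-\Pi f\|^2\le4\Theta\,\mathcal E(f). \tag{12}$$

Modulo constants, these functions form a Euclidean space of dimension $N-1$ with squared norm $\hat{\mathcal E}$. Let $v_{ab}$ represent the functional $g\mapsto\sqrt{\pi(V_a)}\,(g_a-g_b)$ in this space. Then $\sum_{a\ne b}\hat J_{ab}v_{ab}v_{ab}^{\mathsf T}=2I$.

We choose arcs $a\to b$ with distinct mobile tails, one at a time, and add $v_{ab}v_{ab}^{\mathsf T}$ to $X$ for each. Start with $X=0$ and $u=8/\eta^2$, and take $\alpha=1/\tau=\eta^2N/8$. At every step,

$$\sum_{a\ne b}\hat J_{ab}\,v_{ab}^{\mathsf T}Uv_{ab}=2\operatorname{tr}U\le\eta^2N/2.$$

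While fewer than $\eta N/2$ arcs have been chosen, the arcs leaving unused mobile cells have total $\hat J$-weight at least $\eta^2N/2$. One of them therefore has $v_{ab}^{\mathsf T}Uv_{ab}\le1$ and can be added. We obtain at least $\eta N/2$ arcs in at most $N$ steps, so at the end $X\preceq(16/\eta^2)I$.

Keep at least a quarter of these arcs so that no cell is both a tail and a head. A random two-coloring of the cells achieves this in expectation, and conditional expectations make the choice deterministic. Merge each tail into its head. This removes at least $\eta N/8=\varepsilon N/64$ cells.

Given $f$, put $g=\Pi f$, and let $g'$ be obtained from $g$ by giving each tail the value of its head. Then $g'$ is constant on the new cells. By (12),

$$\|f-g'\|^2=\|f-g\|^2+\|g-g'\|^2\le\Theta\,\mathcal E(f)+\frac{16}{\eta^2}\,\hat{\mathcal E}(g)\le\Big(1+\frac{64}{\eta^2}\Big)\Theta\,\mathcal E(f).\qquad\square$$

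### 8.2 Proof of Lemma 11

We use the Johnson–Lindenstrauss lemma [11, 6, 1]: with high probability, $O(\log n)$ suitably scaled Gaussian projections estimate polynomially many squared norms from above within a factor two. We also use the fact that a Laplacian system can be solved in nearly linear time to inverse polynomial relative error in the energy norm [9, 17].

(a) We follow [30]. Orient the edges $e=(i,j)$ of $W$, and draw independent standard Gaussians $\xi_e$. Solve the Laplacian system

$$\langle y,(I-W)g\rangle=\sum_{e=(i,j)}\xi_e\sqrt{\pi_iW_{ij}}\,(g(i)-g(j))\quad\text{for all }g.$$

The right side has variance $\mathcal E_W(g)$. So, up to a constant, $y=\sum_{j\ge2}\xi_j'w_j/\sqrt{1-\mu_j}$ for a standard Gaussian vector $\xi'$. Thus $Qy(i)=\xi'\cdot Y(i)$, again up to a constant, is a Gaussian projection of $Y$. We let $\tilde Y$ consist of $O(\log n)$ independent scaled copies.

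By (10), an error $y'$ in the solution changes $Qy(i)-Qy(z)$ by at most $\mathcal E_W(y')^{1/2}|Y(i)-Y(z)|$. Since $\mathcal E_W(y)=O(n)$ with high probability, inverse polynomial relative error suffices.

(b) Let $\sigma$ be any probability distribution on $V$, and suppose that $\nu\ge\sigma Q$ and $\nu\ge\pi$ entrywise. We claim that

$$\sum_i\sigma_i\sum_z\frac{Q_{iz}^2}{\nu_z}\le k+1. \tag{13}$$

The left side is the squared Frobenius norm of the matrix $B_{iz}=\sqrt{\sigma_i}\,Q_{iz}/\sqrt{\nu_z}$. By Jensen's inequality,

$$|Bx|^2\le\sum_z\frac{(\sigma Q)_z}{\nu_z}\,x_z^2\le|x|^2,$$

so every singular value of $B$ is at most one. Next, $Q$ differs from a matrix of rank at most $k$ by $Q'_{iz}=\pi_z\sum_{j>k}\mu_j^tw_j(i)w_j(z)$. By (9) and $\sum_jw_j(i)^2=1/\pi_i$,

$$\sum_z\frac{(Q'_{iz})^2}{\nu_z}\le\sum_z\frac{(Q'_{iz})^2}{\pi_z}=\sum_{j>k}\mu_j^{2t}w_j(i)^2\le1.$$

Hence $B$ is within Frobenius distance one of a matrix of rank at most $k$. By the Eckart–Young theorem [4], its squared singular values after the $k$th sum to at most one. This proves (13).

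Now start with $\nu=\pi$ and all points active, and repeat the following round.

1. Let $\sigma$ be uniform on the active points, and add $\sigma Q$ to $\nu$.
2. Estimate the squared row norms $\sum_zQ_{iz}^2/\nu_z$ from above within a factor two, by applying $Q\,\mathrm{diag}(\nu)^{-1/2}$ to $O(\log n)$ fresh Gaussian vectors.
3. Deactivate the points whose estimate is at most $4(k+1)$.

By (13) and Markov's inequality, each round deactivates at least half of the active points. So there are $O(\log n)$ rounds, each adding mass one to $\nu$ and costing $\tilde O(n)$. Since $\nu$ only increases, every point ends with $\sum_zQ_{iz}^2/\nu_z\le4(k+1)\le8k$. $\square$
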